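# A Nearly Quadratic Lower Bound for Deterministic Submodular Function Minimization on Diamonds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Király, Makino, Takazawa and Tanigawa proved that a submodular function on a product of diamonds of total size $m$ can be minimized in polynomial time. We show that deterministic and zero-error algorithms for this problem need $\Omega(m^2/\log m)$ function evaluations in the worst case, and that the same number is needed merely to certify optimality. The exponent is best possible, since $O(m^2\log m)$ evaluations suffice when other computation is unrestricted. The lower bound also holds for deciding feasibility of their generalized fractional matroid matching problem. The hard instances have one large diamond and function values of $O(m\log m)$ bits. For products of one sufficiently large diamond and a Boolean lattice, we determine up to logarithmic factors how the number of evaluations depends on the function values and on the error probability. In particular, bounded-error algorithms are polynomially better than deterministic ones on these lattices.

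## 1 Introduction

A function $f$ on the subsets of an $n$-element set is called **submodular** when $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ holds for all $X$ and $Y$. If $f$ is given by an evaluation oracle, then a minimizer can be found in polynomial time [10, 12, 18]. Jiang [14] showed that $O(n^2\log n)$ evaluations suffice, and Ene and Nguyen [6] recently attained this number with a deterministic polynomial-time algorithm. In the other direction, Chakrabarty, Graur, Jiang and Sidford [3] proved that deterministic algorithms need $\Omega(n\log n)$ evaluations, improving the bound $2n$ of Graur, Pollner, Ramaswamy and Weinberg [9]. Nearly quadratic lower bounds are known for algorithms with few rounds of queries [2], and for the variant in which the empty set and the ground set are not admitted as solutions [9].

We study the same question on products of diamonds. A **diamond** is a finite lattice in which the elements other than the bottom and the top, called the **middle elements**, are pairwise incomparable. We assume that there are at least two of them. Let $U_1,\dots,U_n$ be disjoint diamonds, let $U$ be their union, and let $m=|U|$. The elements of the direct product are identified with the **transversals**, the subsets of $U$ having exactly one element in each $U_i$, and $\mathcal T$ denotes the lattice of transversals. A function $f:\mathcal T\to\mathbb Z$ is submodular if $f(T)+f(T')\ge f(T\wedge T')+f(T\vee T')$ for all $T,T'\in\mathcal T$. Such functions occur in the decomposition of partitioned matrices [13] and in maximum constraint satisfaction [15].

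The following algorithms are known. Kuivinen [16] gave a pseudo-polynomial algorithm, as well as polynomial-size proofs of optimality. Fujishige, Király, Makino, Takazawa and Tanigawa [8] gave the first polynomial-time algorithm. It allows diamonds of arbitrary and different sizes, and its running time is polynomial in $m$ and $\log M$, where $M$ bounds $|f|$. Very recently Mizutani [17] obtained a strongly polynomial algorithm for products of modular lattices. As for lower bounds, a product of diamonds with two middle elements each is a Boolean lattice, so [3] yields $\Omega(m\log m)$. We are not aware of an earlier bound of the form $m^{1+\varepsilon}$ for fully adaptive algorithms on a product of lattices of total size $m$.

Our main result is a nearly quadratic bound. We write $T_{\rm bottom}$ and $T_{\rm top}$ for the least and the greatest transversal, and we normalize all functions on $\mathcal T$ by $f(T_{\rm bottom})=0$. A family $\mathcal Q\subseteq\mathcal T$ is a **certificate** for $f$ if every submodular function that agrees with $f$ on $\mathcal Q$ has minimum value at least $\min f$. The base of $\log$ is two.

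**Theorem 1.** *Suppose that $U_1$ has $k\ge3$ middle elements, and let $r$ be an integer with $1\le r\le n-1$. Put*
$$L=\frac{rk}{28\log k},\qquad M=(9r)^{2r}.$$

*(i) There is a submodular function $f:\mathcal T\to\mathbb Z$ with $|f|\le M$ all of whose certificates have size at least $L$.*

*(ii) Consider a randomized algorithm that returns a minimizer with probability at least $1-2^{-r-1}$ for every submodular function bounded by $M$ in absolute value. It makes at least $L$ evaluations in the worst case. If it never errs, then each of its runs on the function in (i) makes at least $L$ evaluations.*

An almost matching upper bound comes from combining the greedy vectors of Mizutani [17] with a cutting-plane method that exploits integrality, as in Jiang [14]. The ideas of this combination are due to those papers. We include a short direct proof.

**Theorem 2.** *A minimizer of a submodular function on any product of diamonds can be found deterministically with at most $m^2(1+3\ln n)$ evaluations, if the computation between evaluations is unrestricted.*

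**Corollary 3.** *In the worst case over all products of diamonds of total size $m$, the deterministic query complexity of submodular function minimization is $\Omega(m^2/\log m)$ and $O(m^2\log m)$. The same bounds hold for zero-error algorithms and for the size of a smallest certificate.*

The algorithm in [8] is built on a combinatorial algorithm for a generalization of the weighted fractional matroid matching problem. Let $a(T)\in\{0,1,2\}^n$ be the vector of the ranks of the elements of $T$. The problem is to optimize a linear function over
$$P^{=}(f)=\Big\{x\in\mathbb R^n \;\Big|\; a(T)x\le f(T)\ \ (T\in\mathcal T),\ \ 2\sum_{i=1}^n x_i=f(T_{\rm top})\Big\}.$$
Our lower bound applies already to a single feasibility test.

**Theorem 4.** *Suppose that $n\ge2$, that $U_1$ has $k\ge3$ middle elements, and that the other diamonds have two middle elements each. Every deterministic or zero-error algorithm deciding whether $P^{=}(f)$ is empty makes at least $(n-1)k/(28\log k)$ evaluations for some submodular function $f$.*

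Theorem 1 needs large function values and a small error probability. Our last result shows that neither requirement can be dropped.

**Theorem 5.** *Let the diamonds be as in Theorem 4. Given $M\ge2$ with $|f|\le M$ and $0\le\delta\le1/2$, a minimizer of a submodular function $f:\mathcal T\to\mathbb Z$ can be found with probability at least $1-\delta$ using*
$$O\big(k\cdot\min\{n,\ \log M,\ \log(1/\delta)\}\big)+\mathrm{poly}(n)$$
*evaluations. For $\delta=0$ the algorithm is deterministic.*

For $M\ge81$ and $\delta\le1/4$, Theorem 1 with the largest admissible $r$ gives the lower bound
$$\Omega\left(\frac{k}{\log k}\cdot\min\Big\{n,\ \frac{\log M}{\log\log M},\ \log\frac1\delta\Big\}\right).$$
Hence Theorem 5 is optimal within a factor $O(\log n\log k)$ once $k$ exceeds a fixed polynomial in $n$. In particular, let $k=n^C$ for a sufficiently large constant $C$. Then $O(m)$ evaluations suffice for error probability $1/4$, whereas deterministic algorithms need $\Omega(m^{1+1/C}/\log m)$.

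We stress that our lower bound is superlinear in $m$ only when one diamond is much larger than the average. It gives nothing new for set functions or for powers of a single diamond.

Two ingredients of its proof have precedents. Fixing one function and perturbing it away from the queried points is the approach of [9]. Widely separated scales, together with a correction term that restores submodularity, are used in [3]. The new ingredient is a family of truncated weight functions, by which all $k$ middle elements share the same $r$ Boolean coordinates while each of them has to be examined separately.

Section 2 fixes notation. The hard functions are constructed in Section 3, and Theorems 1 and 4 are derived from them in Section 4. Section 5 contains the proofs of Theorem 2, Corollary 3 and Theorem 5.

## 2 Problem Setting

We write $[r]=\{1,\dots,r\}$, and we abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ to $X+i$ and $X-i$. For a vector $x$ and an index set $X$, let $x(X)=\sum_{j\in X}x_j$. The bottom and the top of $U_i$ are $0_i$ and $1_i$. The element of a transversal $T$ in $U_i$ is $T(i)$, and $\chi_T\in\{0,1\}^U$ is the characteristic vector of $T$. A set function is **monotone** if it is nondecreasing under inclusion. The cost of an algorithm is always its number of evaluations.

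Most of our work takes place on a lattice $D\times2^E$, where $D=U_1$ and $E$ is a finite set. The bottom and the top of $D$ are written $0$ and $1$, and $p,q$ denote middle elements. The rank of $z\in D$ is $a(z)\in\{0,1,2\}$. It is a modular function on $D$.

For the upper bounds we need the standard inequality behind the greedy algorithm (cf. [8, Lemma 19] and [17, Lemma 3.1]).

**Proposition 6.** *Let $f:\mathcal T\to\mathbb Z$ be submodular, and let $T_{\rm bottom}=C_0\preceq C_1\preceq\dots\preceq C_l=T_{\rm top}$. Then every $T\in\mathcal T$ satisfies*
$$f(T)\ge\sum_{j=1}^l\big(f((T\wedge C_j)\vee C_{j-1})-f(C_{j-1})\big).$$

*Proof.* By submodularity for $T\wedge C_j$ and $C_{j-1}$, the $j$-th term is at most $f(T\wedge C_j)-f(T\wedge C_{j-1})$. These differences add up to $f(T)$. □

## 3 The Hard Instances

Throughout this section $r\ge1$ and $t\ge2$ are integers, and
$$E=[r],\qquad K=12r^2,\qquad w(X)=\sum_{j\in X}K^j\quad(X\subseteq E).$$

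### 3.1 Proof idea

We first describe the construction informally. Our functions on $D\times2^E$ have the form
$$F(z,X)=r\,a(z)-2|X|+\rho_z(X),\qquad \rho_0=w,\quad \rho_1=0, \tag{1}$$
where each $\rho_p$ is a large penalty. Call $j\in E$ free for $p$ if it does not contribute to $\rho_p$. Submodularity allows $j$ to be free for at most one middle element, and $F$ takes a negative value if more than half of $E$ is free for the same $p$. To certify $F\ge0$, one should therefore show, for each of the $k$ middle elements, that half of $E$ is not free.

If $\rho_p$ were additive, a single evaluation would show this. We use instead a penalty that depends only on the $t=\Theta(\log k)$ largest elements of $X$, so that about $r/t$ evaluations are needed for each $p$.

The difficulty is that the middle elements are not independent. If a set $W$ is made free for $p$, then submodularity forces every other middle element to charge the full weight $w(X)$ on all $X\subseteq W$. We must raise these $k-1$ penalties, keeping them submodular, without changing any value that has been evaluated. The next subsection provides such a modification.

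### 3.2 Truncated weight functions

Fix $W\subseteq E$. A set $Y\subseteq E$ is **$W$-blocking** if $|Y|\ge t$ and $Y\not\subseteq W$. Supersets of $W$-blocking sets are $W$-blocking. Define
$$\sigma_W(Y)=\begin{cases}(|Y|-t+1)^2&\text{if $Y$ is $W$-blocking},\\ 0&\text{otherwise}.\end{cases}$$

For $X\subseteq E$, let $X_{\ge j}=\{i\in X\mid i\ge j\}$ and $X_{<j}=X\setminus X_{\ge j}$. If $X$ is $W$-blocking, let $s_W(X)$ be the largest $j$ for which $X_{\ge j}$ is $W$-blocking. In this case $s_W(X)\in X$. If $X$ is not $W$-blocking, let $s_W(X)=0$. With $s=s_W(X)$, define
$$\psi_W(X)=\begin{cases}w(X_{<s})+4K^{s-1}\sigma_W(X_{\ge s})&\text{if }s\ge1,\\ 0&\text{if }s=0,\end{cases}\qquad\quad \varphi_W(X)=w(X)-\psi_W(X).$$
Thus $\varphi_W$ adds up the weights in $X$ from the largest downwards, stops as soon as the elements it has read form a $W$-blocking set, and subtracts a correction term.

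For $s\ge1$ we have $w(X_{<s})\le2K^{s-1}$ and $\sigma_W\le r^2$. Since $2+4r^2\le K/2$, every $X\subseteq E$ satisfies
$$0\le\psi_W(X)\le \tfrac12K^{s_W(X)}\qquad\text{and}\qquad \tfrac12w(X)\le\varphi_W(X)\le w(X). \tag{2}$$
Also $\varphi_W(\emptyset)=0$, and $\varphi_W(\{j\})=K^j$ because $t\ge2$.

**Lemma 7.** *For every $W\subseteq E$, the function $\varphi_W$ is monotone and submodular.*

*Proof.* We omit the subscript $W$. Let $Z\subseteq E$, $s=s(Z)$ and $i\in Z$. If $i<s$, then deleting $i$ does not change $Z_{\ge j}$ for any $j\ge s$. Hence $s(Z-i)=s$ and
$$\varphi(Z-i)=\varphi(Z). \tag{3}$$
If $i\ge s$, then (2) gives $\varphi(Z)\ge w(Z)-K^s/2\ge w(Z-i)\ge\varphi(Z-i)$. Thus $\varphi$ is monotone.

For submodularity it is enough to show, for distinct $i,i'\in Z$, that
$$\varphi(Z-i)+\varphi(Z-i')\ge\varphi(Z)+\varphi(Z-i-i'). \tag{4}$$
If $s=0$, then $\varphi=w$ on all subsets of $Z$, and equality holds. If $i<s$ or $i'<s$, then (4) follows from (3) and monotonicity. So assume that $s\ge1$ and that $i$ and $i'$ belong to $Y=Z_{\ge s}$.

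We first show that
$$\Delta:=\sigma(Y)-\sigma(Y-i)-\sigma(Y-i')+\sigma(Y-i-i')\ge1. \tag{5}$$
Let $d=|Y|-t\ge0$. If $d=0$, then no proper subset of $Y$ is blocking, so $\Delta=1$. Suppose $d\ge1$. The set $Y-s$ has at least $t$ elements and is not blocking, so $Y\setminus W=\{s\}$. If $s\in\{i,i'\}$, then $\Delta=(d+1)^2-d^2\ge1$. Otherwise $\Delta=(d+1)^2-2d^2+(d-1)^2=2$. This proves (5).

Next, every $Z'\subseteq Z$ satisfies
$$0\le\psi(Z')-4K^{s-1}\sigma(Z'\cap Y)\le2K^{s-1}. \tag{6}$$
Indeed, $s(Z')\le s$. If $Z'\cap Y$ is blocking, then $s(Z')=s$ and the middle expression is $w(Z'_{<s})$. Otherwise $\sigma(Z'\cap Y)=0$ and $s(Z')\le s-1$, so (6) follows from (2).

Applying (6) to the four sets in (4), and then (5), we obtain
$$\psi(Z)+\psi(Z-i-i')-\psi(Z-i)-\psi(Z-i')\ge4K^{s-1}\Delta-4K^{s-1}\ge0.$$
As $w$ is modular, this is (4). □

The **head** $H(X)$ is the set of the $t$ largest elements of $X$, with $H(X)=X$ if $|X|<t$.

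**Lemma 8.** *Let $X,W\subseteq E$.*

*(a) If $H(X)\cap W=\emptyset$, then $\varphi_\emptyset(X\setminus W)=\varphi_\emptyset(X)$.*

*(b) If $|X|<t$ or $H(X)\not\subseteq W$, then $\varphi_W(X)=\varphi_\emptyset(X)$.*

*(c) $\varphi_\emptyset(X\setminus W)+\varphi_W(X)\ge w(X)$.*

*Proof.* The value $\varphi_\emptyset(X)$ depends only on $H(X)$. Under the hypothesis of (a) we have $H(X\setminus W)=H(X)$, which gives (a).

In (b), both values equal $w(X)$ if $|X|<t$. Otherwise $s_W(X)=s_\emptyset(X)=\min H(X)$ and $\sigma_W(H(X))=\sigma_\emptyset(H(X))=1$, so the values agree again.

For (c) we have to show $\varphi_\emptyset(X\setminus W)\ge\psi_W(X)$. This is clear if $s_W(X)=0$. Otherwise $X\setminus W$ contains an element $j\ge s_W(X)$, and monotonicity and (2) give $\varphi_\emptyset(X\setminus W)\ge K^j\ge\psi_W(X)$. □

### 3.3 Functions on a diamond and a Boolean lattice

**Lemma 9.** *For each middle element $p$ of $D$, let $\rho_p$ be a monotone submodular function on $2^E$ with $\rho_p(\emptyset)=0$ and $\rho_p\le w$. Suppose that $\rho_p+\rho_q\ge w$ whenever $p\ne q$. Then the function $F$ in (1) is submodular on $D\times2^E$.*

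*Proof.* The first two terms of (1) are modular, so it remains to verify
$$\rho_z(X)+\rho_{z'}(Y)\ge\rho_{z\wedge z'}(X\cap Y)+\rho_{z\vee z'}(X\cup Y).$$
Up to symmetry there are four cases.

- If $z=z'$, this is the submodularity of $\rho_z$.
- If $z'=1$, it follows from the monotonicity of $\rho_z$.
- If $z=0$ and $z'=p$, then $\rho_p(X\cup Y)-\rho_p(Y)\le\rho_p(X\setminus Y)\le w(X)-w(X\cap Y)$.
- If $z=p$ and $z'=q\ne p$, then $\rho_p(X)+\rho_q(Y)\ge\rho_p(X\cap Y)+\rho_q(X\cap Y)\ge w(X\cap Y)$. □

Let $F_*$ be the function (1) with $\rho_p=\varphi_\emptyset$ for all $p$. Let $\mathcal W=\{W\subseteq E\mid |W|>r/2\}$. For a middle element $p$ and $W\in\mathcal W$, let $F_{p,W}$ be the function (1) with
$$\rho_p(X)=\varphi_\emptyset(X\setminus W),\qquad \rho_q(X)=\varphi_W(X)\quad(q\ne p).$$

**Proposition 10.** *The functions $F_*$ and $F_{p,W}$ are integer-valued and submodular, they vanish at $(0,\emptyset)$ and $(1,E)$, and they are bounded by $2K^r$ in absolute value. Moreover, $F_*\ge0$, $F_{p,W}(p,W)<0$, and $F_{p,W}(z,X)\ge0$ whenever $z\ne p$.*

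*Proof.* The hypotheses of Lemma 9 follow from Lemma 7, (2) and Lemma 8(c). Integrality and the two zero values are immediate from the definitions. All values lie between $-2r$ and $w(E)+2r\le2K^r$.

For the signs, the value at $(1,X)$ is $2r-2|X|\ge0$. Each of $w(X)$, $\varphi_\emptyset(X)$ and $\varphi_W(X)$ is at least $w(X)/2\ge2|X|$, which gives the other nonnegativity statements. Finally, $F_{p,W}(p,W)=r-2|W|<0$. □

## 4 Lower Bounds

From now on $D$ has $k\ge3$ middle elements, $L=rk/(28\log k)$, and
$$t=\left\lceil\frac{\log k}{\log(4/3)}\right\rceil.$$
Then $t\ge2$, $(3/4)^t\le1/k$, and $2t+1\le4.82\log k+3\le7\log k$.

### 4.1 Hiding a negative value

**Lemma 11.** *Let $\mathcal Q\subseteq D\times2^E$ with $|\mathcal Q|<L$. For more than $k/2$ middle elements $p$, there is $W\in\mathcal W$ such that $F_{p,W}$ agrees with $F_*$ on $\mathcal Q$.*

*Proof.* Let $\mathcal H$ be the family of heads $H(X)$ with $(z,X)\in\mathcal Q$ and $|X|\ge t$. We construct a small set meeting all members of $\mathcal H$ by the usual alteration argument [1]. Choose each element of $E$ independently with probability $1/4$, and then add one element from every member of $\mathcal H$ that was missed. Each member is missed with probability $(3/4)^t\le1/k$. Hence there is a set $N\subseteq E$ that meets all members of $\mathcal H$ and satisfies
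$$|N|\le r/4+|\mathcal Q|/k.$$

More than $k/2$ middle elements occur as the first coordinate of at most $2|\mathcal Q|/k$ members of $\mathcal Q$. Let $p$ be one of them, and put
$$N_p=N\cup\bigcup_{(p,X)\in\mathcal Q}H(X),\qquad W=E\setminus N_p.$$
Then
$$|N_p|\le\frac r4+(2t+1)\frac{|\mathcal Q|}{k}<\frac r4+7\log k\cdot\frac{r}{28\log k}=\frac r2,$$
so $W\in\mathcal W$.

Now let $(z,X)\in\mathcal Q$. If $z\in\{0,1\}$, the two functions agree at $(z,X)$ by definition. If $z=p$, then $H(X)\cap W=\emptyset$, and they agree by Lemma 8(a). If $z$ is another middle element, then $|X|<t$ or $H(X)$ meets $N$, and they agree by Lemma 8(b). □

### 4.2 A proof of Theorem 1

We first transfer the functions to $\mathcal T$. For a transversal $T$, let $X(T)=\{j\in E\mid T(j+1)=1_{j+1}\}$, and let $\mathrm{mid}(T)$ be the number of $j\in E$ for which $T(j+1)$ is a middle element. For each function $F$ in Proposition 10, define
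$$f(T)=F(T(1),X(T))+4K^r\,\mathrm{mid}(T).$$
Denote the resulting functions by $f_*$ and $f_{p,W}$.

**Claim 12.** *These functions are submodular and bounded by $(9r)^{2r}$ in absolute value.*

*Proof.* Let $T,T'\in\mathcal T$. Suppose first that $T(j+1)$ and $T'(j+1)$ are comparable for all $j\in E$. Then $X(T\wedge T')=X(T)\cap X(T')$ and $X(T\vee T')=X(T)\cup X(T')$, and $\mathrm{mid}$ satisfies the submodular inequality with equality. The inequality for $f$ follows from that for $F$.

Otherwise $\mathrm{mid}(T)+\mathrm{mid}(T')\ge\mathrm{mid}(T\wedge T')+\mathrm{mid}(T\vee T')+2$. The resulting surplus $8K^r$ covers the four values of $F$ involved.

Finally, $|f|\le(4r+2)K^r\le6^r(12r^2)^r\le(9r)^{2r}$. □

By Proposition 10, $\min f_*=f_*(T_{\rm bottom})=0$. Each $f_{p,W}$ vanishes at $T_{\rm bottom}$ and has a negative minimum, and all of its minimizers contain $p$.

Let $\mathcal Q\subseteq\mathcal T$ with $|\mathcal Q|<L$. Apply Lemma 11 to the pairs $(T(1),X(T))$ with $T\in\mathcal Q$. For more than $k/2$ elements $p$ we obtain $W\in\mathcal W$ such that $f_{p,W}=f_*$ on $\mathcal Q$. In particular, $\mathcal Q$ is not a certificate for $f_*$, which proves (i).

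For (ii), fix the random choices of an algorithm, and suppose that its run on $f_*$ makes fewer than $L$ evaluations and returns $T$. At least $\lfloor k/2\rfloor\ge k/3$ of the elements $p$ found above differ from $T(1)$. For each of them the algorithm performs the same run on some $f_{p,W}$, and its answer there is wrong. So an algorithm that never errs has no such run.

Now suppose that every run on $f_*$ makes fewer than $L$ evaluations. Choose $p$ and $W\in\mathcal W$ uniformly at random. As $|\mathcal W|\le2^{r-1}$, the algorithm errs on $f_{p,W}$ with probability at least
$$\frac{k/3}{k\,2^{r-1}}>2^{-r-1}.$$
Hence its error probability exceeds $2^{-r-1}$ on some fixed $f_{p,W}$. This proves (ii). □

### 4.3 A proof of Theorem 4

Let $r=n-1$, and let $b_j$ and $b'_j$ be the middle elements of $U_{j+1}$ for $j\in E$. The map
$$\pi(T)=\big(T(1),\ \{j\in E\mid T(j+1)\succeq b_j\}\big)$$
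is a lattice homomorphism from $\mathcal T$ onto $D\times2^E$. Thus $f=F\circ\pi$ is submodular for each function $F$ in Proposition 10, and $f(T_{\rm bottom})=f(T_{\rm top})=0$.

Let $x\in P^{=}(f)$, so that $\sum_ix_i=0$. The transversal obtained from $T_{\rm bottom}$ by replacing $0_{j+1}$ with $b'_j$ has value $0$, which gives $x_{j+1}\le0$. The transversal obtained from $T_{\rm top}$ by replacing $1_{j+1}$ with $b_j$ also has value $0$, which gives $-x_{j+1}\le0$. Hence $x=\mathbf 0$. It follows that $P^{=}(f)$ is nonempty if and only if $F\ge0$.

By Lemma 11, a run on $F_*\circ\pi$ with fewer than $L$ evaluations is also a run on some $F_{p,W}\circ\pi$. The polyhedron is nonempty for the former function and empty for the latter, so such a run errs on one of them. □

## 5 Upper Bounds

### 5.1 Arbitrary products of diamonds

The next lemma is the subroutine of Mizutani [17], specialized to diamonds.

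**Lemma 13.** *Given $\nu\in\operatorname{conv}\{\chi_T\mid T\in\mathcal T\}$, with at most $m$ evaluations one can find $g\in\mathbb R^U$, a transversal $C$ and its value $f(C)$ such that $g\nu\ge f(C)$ and $g\chi_T\le f(T)$ for all $T\in\mathcal T$.*

*Proof.* For $i\in[n]$, let $\mu_i$ be the sum of $\nu$ over the middle elements of $U_i$. We define one or two **steps** in $U_i$, each with a **level**.

- If a middle element $p$ has $\nu(p)>\mu_i/2$, the steps are $(0_i,p)$ with level $\nu(1_i)+\nu(p)$, and $(p,1_i)$ with the strictly smaller level $\nu(1_i)+\mu_i-\nu(p)$.
- Otherwise the only step is $(0_i,1_i)$, with level $\nu(1_i)+\mu_i/2$.

Sort all steps so that their levels satisfy $\theta_1\ge\dots\ge\theta_l$. Performing them in this order gives a chain $T_{\rm bottom}=C_0\prec\dots\prec C_l=T_{\rm top}$. Put $d_j=f(C_j)-f(C_{j-1})$.

Suppose that the $j$-th step is $(\alpha,\beta)$ in $U_i$. For $u\in U_i$, let $\gamma_j(u)$ be the change of $f$ when the element $\alpha$ of $C_{j-1}$ is replaced with $(u\wedge\beta)\vee\alpha$. Let $g(u)$ be the sum of $\gamma_j(u)$ over the steps in $U_i$. Computing $g$ takes fewer than $|U_i|$ evaluations for each $i$, and $g\chi_T\le f(T)$ by Proposition 6.

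We claim that $\sum_{u\in U_i}\nu(u)\gamma_j(u)\ge\theta_jd_j$. For the steps $(0_i,p)$ and $(p,1_i)$ equality holds by the choice of the levels. For a step $(0_i,1_i)$, the left side minus the right side is $\sum_p\nu(p)(\gamma_j(p)-d_j/2)$, summed over the middle elements. By submodularity, any two of the numbers $\gamma_j(p)-d_j/2$ have a nonnegative sum. If none of them is negative, we are done. If the one for $p$ equals $-\eta<0$, then the others are at least $\eta$, and the sum is at least $\eta(\mu_i-2\nu(p))\ge0$.

With $\theta_0=1$ and $\theta_{l+1}=0$ we conclude that
$$g\nu\ge\sum_{j=1}^l\theta_jd_j=\sum_{j=0}^l(\theta_j-\theta_{j+1})f(C_j)\ge\min_jf(C_j).$$
Let $C$ attain this minimum. □

*Proof of Theorem 2.* Start with $\mathcal A=\mathcal T$. While $\mathcal A\neq\emptyset$, let $\nu$ be the centroid of $P=\operatorname{conv}\{\chi_T\mid T\in\mathcal A\}$ in its affine hull, obtain $g$ and $C$ from Lemma 13, and delete from $\mathcal A$ every $T$ with $g\chi_T\ge g\nu$. A deleted transversal satisfies $f(T)\ge f(C)$. So when $\mathcal A$ becomes empty, the best transversal $C$ found is a minimizer.

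For a $d$-dimensional polytope $P$ with integer vertices, let $v(P)$ be $d!$ times its volume, measured relative to the integer lattice in its affine hull. This is a positive integer. Passing from $P$ to a pyramid over $P$ with an integer apex multiplies $v(P)$ by the lattice height of the apex, which is a positive integer. Consequently $P'\subseteq P$ implies $v(P')\le v(P)$ even when the dimensions differ: add vertices of $P$ to $P'$, each outside the current affine hull, until the dimensions agree, and then compare volumes.

Initially $P$ is a product of $n$ standard simplices and has dimension $m-n$. So $v(P)$ is a multinomial coefficient, and it is at most $n^{m-n}$. One iteration empties $\mathcal A$, and at most $m-n$ others decrease the dimension.

In any remaining iteration $g$ is not constant on $P$. Grünbaum's theorem [11] states that each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $v(P)$ is multiplied by at most $1-1/e<e^{-1/3}$. There are therefore at most $m(1+3\ln n)$ iterations, each with at most $m$ evaluations. □

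*Proof of Corollary 3.* For $m\ge16$, take $r=n-1=\lfloor m/8\rfloor$ diamonds with two middle elements, and one diamond with $k=m-2-4r\ge m/2-2$ middle elements. Theorem 1 gives the lower bounds. Theorem 2 gives the upper bounds, since the transversals evaluated by a correct deterministic algorithm, together with its output, form a certificate. □

### 5.2 One large diamond

In this subsection we prove Theorem 5. Here $\mathcal T$ is isomorphic to $D\times2^E$ for a set $E$ of size $2n-2$. Add a new element $o$ to $E$, and define a submodular set function $h$ on $E+o$ by
$$h(X)=f(0,X),\qquad h(X+o)=f(1,X)\qquad(X\subseteq E).$$
Let $h^*=\min h$, and let
$$B=\{u\in\mathbb R^{E+o}\mid u(Y)\le h(Y)\ \ (Y\subseteq E+o),\ \ u(E+o)=h(E+o)\}$$
be the base polytope of $h$. A vector $u\in B$ is **tight on** $Y$ if $u(Y)=h(Y)$. We use three known facts.

- **(F1)** With $\mathrm{poly}(n)$ evaluations one can find a minimizer of $h$ and a vector $x\in B$ whose negative entries sum to $h^*$. The vector is obtained as a convex combination of at most $|E|+1$ vectors of $B$, each tight on all initial segments of a known linear order [18].
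- **(F2)** A linear function can be maximized over a nonempty intersection of two base polytopes with a number of evaluations polynomial in the size of the ground set [7].
- **(F3)** If $u$ maximizes $cu$ over $B$, then $u$ is tight on $\{j\mid c_j\ge\theta\}$ for every $\theta$ [5].

For $S\subseteq E$ and a middle element $p$, put
$$\Delta_S(p)=f(p,S)-\tfrac12\big(f(0,S)+f(1,S)\big).$$
Submodularity gives
$$\Delta_S(p)+\Delta_S(q)\ge0\qquad(p\ne q). \tag{7}$$
Suppose that $u\in B$ is tight on $S$ and on $S+o$. Proposition 6 for the chain $(0,\emptyset)\preceq(0,S)\preceq(1,S)\preceq(1,E)$ gives
$$\begin{aligned}f(p,X)&\ge h(X\cap S)+\big(f(p,S)-h(S)\big)+\big(h((X\cup S)+o)-h(S+o)\big)\\&\ge u(X)+\tfrac12u_o+\Delta_S(p).\end{aligned} \tag{8}$$

The next lemma shows that such a vector $u$ can always be given weight one half.

**Lemma 14.** *Given $y\in B$, with $\mathrm{poly}(n)$ evaluations one can find $S\subseteq E$ and $u',v'\in B$ such that $y=(u'+v')/2$ and $u'$ is tight on $S$ and on $S+o$.*

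*Proof.* The polytope $2y-B$ contains $y$, and it is the base polytope of the submodular function $Y\mapsto2y(Y)-h(E+o)+h((E+o)\setminus Y)$. By (F2) we can find $u$ maximizing $u_o$ over $B\cap(2y-B)$. Put $v=2y-u\in B$.

By linear programming duality, the unit vector $\chi_o$ can be written as $c+c'$, where $u$ maximizes $c$ over $B$ and $c'$ over $2y-B$. Then $v$ maximizes $c-\chi_o$ over $B$. By (F3) with $\theta=c_o$, there is $S\subseteq E$ such that $u$ is tight on $S+o$ and $v$ is tight on $S$. Such a set is found by minimizing the nonnegative submodular function $S\mapsto h(S+o)-u(S+o)+h(S)-v(S)$.

Write $S'=S+o$. Let $u'$ agree with $v$ on $S$ and with $u$ on $E\setminus S$, let $u'_o=h(S')-h(S)$, and let $v'=u+v-u'$. Then $u'$ agrees with $h$ on the sets $S$, $S'$ and $E+o$, and $v'(E+o)=h(E+o)$. It remains to check the inequalities of $B$. For $Y\subseteq E+o$ we have
$$u'(Y\cap S)\le h(Y\cap S),\qquad u'(Y\setminus S')\le h(Y\cup S')-h(S')\le h(Y)-h(Y\cap S').$$
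If $o\in Y$, then also $u'_o\le h(Y\cap S')-h(Y\cap S)$. Adding these inequalities gives $u'(Y)\le h(Y)$.

If $o\notin Y$, then
$$v'(Y)=u(Y\cap S)+v(Y\setminus S)\le h(Y\cap S)+h(Y\cup S)-h(S)\le h(Y).$$
If $o\in Y$, then
$$v'(Y)=u(Y\cap S')+v(Y\setminus S)-u'_o\le h(Y\cap S')+h(Y\cup S')-h(S')\le h(Y).$$
Thus $u',v'\in B$. □

Given sets $S_1,\dots,S_R\subseteq E$ and numbers $\lambda_1,\dots,\lambda_R\ge0$, the **score** of a middle element $p$ is $\sum_j\lambda_j\Delta_{S_j}(p)$. By (7), at most one middle element has a negative score. We call these data a **test of length $R$** if every $p$ with $\min_Xf(p,X)<h^*$ has a negative score.

**Lemma 15.** *A test of length at most $\min\{2n,\lceil\log M\rceil+2\}$ can be found with $\mathrm{poly}(n)$ evaluations.*

*Proof.* Take $x=\sum_j\lambda_ju^j$ from (F1), and note that $x(X)+x_o/2\ge h^*$ for all $X\subseteq E$. Let $S_j$ be the set of elements preceding $o$ in the order of $u^j$. Averaging (8) shows that $f(p,X)$ is at least $h^*$ plus the score of $p$. This gives a test of length at most $2n$.

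Now suppose that $R=\lceil\log M\rceil+2<2n$. Applying Lemma 14 repeatedly, we write
$$x=\sum_{j=1}^R2^{-j}u^j+2^{-R}y,$$
where $y\in B$ and each $u^j\in B$ is tight on some $S_j$ and on $S_j+o$. Since $y(X)+y_o/2\le(h(X)+h(X+o))/2\le M$, we have $f(p,X)\ge y(X)+y_o/2-2M$. Averaging this inequality with the inequalities (8) gives
$$f(p,X)\ge h^*+\sum_{j=1}^R2^{-j}\Delta_{S_j}(p)-\frac12.$$
As $f$ is integer-valued, the sets $S_j$ with $\lambda_j=2^{-j}$ form a test. □

*Proof of Theorem 5.* Take a test from Lemma 15. It suffices to find the middle element $p^*$ with a negative score, if there is one. We then minimize the set function $f(p^*,\cdot)$ and compare the result with $h^*$. Computing all scores takes $O(k\min\{n,\log M\})$ evaluations, which proves the theorem when $\log(1/\delta)\ge\min\{n,\log M\}$.

In the remaining case we use random sampling in the manner of Clarkson [4]. Pad the test with zero weights to length $R=2n$. We may assume $k>R^2$, since otherwise all scores can be computed with $\mathrm{poly}(n)$ evaluations. One **trial** consists of the following steps.

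1. Choose a uniformly random set $A$ of $R^2$ middle elements and compute their scores. For $j\in[R]$, let $\eta_j$ be the second smallest of the values $\Delta_{S_j}(q)$ with $q\in A$, counted with multiplicity. By (7), $\eta_j\ge0$. Let $A_j$ denote the set of middle elements $p\notin A$ with $\Delta_{S_j}(p)<\eta_j$.
2. Stop if $\sum_j\lambda_j\eta_j=0$. Otherwise choose one index $j$ with probability proportional to $\lambda_j\eta_j$, and determine $A_j$.
3. If $|A_j|\le4k/R$, compute the scores of all elements of $A_j$.

A trial makes $O(k+n^3)$ evaluations. Suppose that $p^*$ exists. We show that a trial finds it with probability at least $1/4$.

Fix $j$ and sort the middle elements by $\Delta_{S_j}$, breaking ties in a fixed way. The set $A$ divides the other elements into $R^2+1$ gaps of equal expected size, and $A_j$ lies in the first two gaps. Hence the expectation of $\sum_j|A_j|$ is at most $2k/R$. By Markov's inequality, with probability at least $1/2$ all sets $A_j$ have size at most $4k/R$.

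Fix such a set $A$. If $p^*\in A$, it is found in step 1. Otherwise let $J=\{j\mid p^*\in A_j\}$. By (7) we have $\Delta_{S_j}(p^*)\ge-\eta_j$ for all $j$, and therefore
$$0>\sum_j\lambda_j\Delta_{S_j}(p^*)\ge\sum_{j\notin J}\lambda_j\eta_j-\sum_{j\in J}\lambda_j\eta_j.$$
So step 2 chooses an index in $J$ with probability greater than $1/2$, and then step 3 finds $p^*$.

Thus $O(\log(1/\delta))$ independent trials reduce the error probability to $\delta$. Since $\log(1/\delta)<n$, they make $O(k\log(1/\delta))+\mathrm{poly}(n)$ evaluations in total. □
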